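\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\sph}{\mathrm{sph}}

\begin{document}
\pagestyle{plain}
\title{A Short Proof That Floating-Point Alphabets\\ Are Suboptimal for Direction Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block-scaled number formats store the direction of a vector using elements from a small scalar alphabet. Zadeh and Constantinides proved that, in high dimension and for every bit-width of at least three, the best alphabets achieve a worst-case cosine larger than that of any floating-point alphabet by an explicit constant factor.

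This work gives a short, self-contained proof of their theorem with the same constants. One instance of the Cauchy--Schwarz inequality is used twice: on the levels of the alphabet for the upper bound, and on the norms of a chain of codewords for the lower bound. The matrix calculation, the integration over scales, and the truncation estimates of the original proof are no longer needed.

The two bounds match asymptotically for every sign-symmetric alphabet containing zero. We also show that both constants in the theorem are exact limits.
\end{abstract}

\section{Introduction}

Low-precision arithmetic in machine learning often stores a block of numbers as one shared scale and a vector of narrow elements. The scale takes care of length, so the alphabet from which the elements are drawn can be judged by how well it represents directions.

Zadeh and Constantinides~\cite{zc} measure this by the largest angle between a direction in $\R^n$ and its nearest codeword. Their main theorem~\cite[Theorem~6]{zc} compares the cosines of these angles at a bit-width $b\ge3$. In units of $2/\sqrt{\log n}$, the best alphabets asymptotically achieve at least $\sqrt{2^{b-1}-1}$, while floating-point alphabets achieve at most $\sqrt{(2^{b-1}+1)/3}$.

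The two halves of that theorem are proved in~\cite{zc} by different methods. We show that \textit{both follow from one inequality about increasing sequences}. The contributions are as follows:
\begin{enumerate}
\item A direct proof of the upper bound of~\cite{zc} for sign-symmetric alphabets (Section~\ref{sec:upper}).
\item A matching lower bound, valid in every dimension, proved by sorting and summation by parts (Section~\ref{sec:lower}). This is the main simplification, and the theorem follows in Section~\ref{sec:main}.
\item Two by-products: both constants are exact, and the strict separation between product codes and spherical codes can be proved without Wyner's covering theorem (Section~\ref{sec:further}).
\end{enumerate}

\section{Background and Related Work}

\subsection{The original proof}
The only earlier proof known to us is that of~\cite[Section~VII and Appendix~D]{zc}. Its upper bound tests the code against a harmonic witness, for which the authors credit DeVore~\cite{devore}. A codeword is rearranged and its squared norm is written as a quadratic form. The matrix of this form is shown to be positive definite, and a linear system is solved to obtain the constant.

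Its lower bound uses a geometric alphabet whose base grows with $n$. Completing a square gives a coordinatewise gain function, which is integrated against $d\lambda/\lambda^3$ over a truncated range of scales. A second auxiliary sequence discards the small coordinates, and the remaining integral is estimated piecewise.

We keep three ideas from~\cite{zc}: the witness, the use of geometric alphabets, and the observation that adjacent floating-point levels have ratio at most two. The bound in Lemma~\ref{lem:upper} is also theirs~\cite[Lemma~2]{zc}, and only its proof differs.

\subsection{Approximation by binary vectors}
The case of one positive level is classical. Lev~\cite{lev} bounds the cosine between a vector and a suitable $0/1$ vector using level sets, and shows sharpness with the harmonic vector. His work refines results of Bollob\'as and Nikiforov~\cite{bn} and of Bilu and Linial~\cite{bl}. For one level, our lower-bound argument reduces to the standard comparison of a Lorentz norm with the Euclidean norm by summation by parts and Cauchy--Schwarz.

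\subsection{Quantization with a scaled codebook}
The chain of codewords that we use is the one visited by nearest-neighbor rounding as the scale varies. Idelbayev \textit{et al.}~\cite{idelbayev} and Gao \textit{et al.}~\cite{gao} use such sweeps to compute an optimal codeword. Wei \textit{et al.}~\cite{wei} study the complexity of this task, and their equation~(3) records how the inner product and the squared norm change at each step. Our additional observation is that a weighted sum of these changes is the same for all unit vectors, which turns the sweep into a worst-case guarantee.

None of the results cited in this section is assumed below.

\section{Definitions}
The first two definitions follow~\cite{zc}. Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and $H_n:=\sum_{i=1}^n1/i$, so that $H_n/\log n\to1$.

\begin{definition}[Covering objective]
For a finite alphabet $A\subset\R$ with $|A|\ge2$, let
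\[
\alpha_n(A):=\inf_{u\in\Sph^{n-1}}\ \max_{x\in A^n\setminus\{0\}}
\frac{\langle u,x\rangle}{\|x\|}.
\]
The worst-case angle is $F_n(A):=\arccos\alpha_n(A)$, and $w_{n,q}:=\inf_{|A|=q}F_n(A)$. Thus
\[
\cos w_{n,q}=\sup_{|A|=q}\alpha_n(A).
\]
\end{definition}

\begin{definition}[Floating-point alphabets]
\label{def:fp}
For integers $e\ge1$ and $t\ge0$, the alphabet $\Phi_{e,t}$ consists of $0$ and the numbers $\pm\mu2^s$, where the integers $\mu,s$ satisfy either
\[
1\le\mu<2^t,\qquad s=0
\]
(the denormals), or
\[
2^t\le\mu<2^{t+1},\qquad 0\le s\le2^e-2.
\]
Let $F^{\fp}_{n,b}$ be the minimum of $F_n(\Phi_{e,t})$ over all splits $b=1+e+t$.
\end{definition}

\begin{definition}[Spacing sum]
For a sequence $0=r_0<r_1<\dots<r_N$, define
\[
K(r):=\sum_{k=1}^N\frac{r_k-r_{k-1}}{r_k+r_{k-1}}.
\]
\end{definition}

\begin{remark}[Two elementary inequalities]
For any real $y_1,\dots,y_N$, Cauchy--Schwarz gives
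\begin{equation}
\label{eq:cs}
\sum_k(r_k-r_{k-1})y_k
\le\sqrt{K(r)\sum_k(r_k^2-r_{k-1}^2)y_k^2}.
\end{equation}
The first term of $K(r)$ is $1$. For $k\ge2$, the $k$th term is $\tanh z_k\le z_k$, where $z_k=\frac12\log(r_k/r_{k-1})$. Hence
\begin{equation}
\label{eq:log}
K(r)\le1+\tfrac12\log(r_N/r_1).
\end{equation}
\end{remark}

\section{A harmonic witness upper bound}
\label{sec:upper}
In this section and the next, fix $m\ge1$ and levels $0=a_0<a_1<\dots<a_m$, and let
\[
A=\{0,\pm a_1,\dots,\pm a_m\}.
\]
We first apply \eqref{eq:cs} to the levels themselves.

\begin{lemma}[Upper bound]
\label{lem:upper}
For every $n\ge1$ and $x\in A^n$,
\[
\sum_{i=1}^n\frac{|x_i|}{\sqrt i}\le2\sqrt{K(a)}\,\|x\|.
\]
Consequently, $\sqrt{H_n}\,\alpha_n(A)\le2\sqrt{K(a)}$.
\end{lemma}

\begin{proof}
Since $1/\sqrt i$ is decreasing and at most $2(\sqrt i-\sqrt{i-1})$, its sum over any set $S$ of indices is at most $2\sqrt{|S|}$. Let $S_j:=\{i:|x_i|\ge a_j\}$. Telescoping in each coordinate gives $\|x\|^2=\sum_j(a_j^2-a_{j-1}^2)|S_j|$, and likewise
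\begin{align*}
\sum_{i=1}^n\frac{|x_i|}{\sqrt i}
&=\sum_{j=1}^m(a_j-a_{j-1})\sum_{i\in S_j}\frac1{\sqrt i}\\
&\le2\sum_{j=1}^m(a_j-a_{j-1})\sqrt{|S_j|}.
\end{align*}
By \eqref{eq:cs}, this is at most $2\sqrt{K(a)}\,\|x\|$. For the second claim, take the unit vector with $u_i=1/\sqrt{iH_n}$.
\end{proof}

\section{A matching lower bound}
\label{sec:lower}
We now build codewords greedily. Each step raises one coordinate by one level, choosing the largest gain in inner product per unit of squared norm. Then \eqref{eq:cs} is applied to the norms of these codewords.

\begin{lemma}[Lower bound]
\label{lem:lower}
For every $n\ge1$,
\[
\alpha_n(A)\ge2\sqrt{\frac{K(a)}{\log n+2\log(a_m/a_1)+4}}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$, and let $M$ be the maximum of $\langle u,x\rangle/\|x\|$ over $x\in A^n\setminus\{0\}$. Since $A=-A$, we have $M\ge0$, and we may assume that every $u_i\ge0$.

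Give each of the $N=nm$ pairs $(i,j)$, with $1\le i\le n$ and $1\le j\le m$, the key
\[
\frac{u_i}{a_j+a_{j-1}}.
\]
Sort the pairs by decreasing key, with smaller $j$ first in a tie. Call the sorted keys $\lambda_1\ge\dots\ge\lambda_N$, and put $\lambda_{N+1}:=0$. For each $i$, the pairs $(i,1),\dots,(i,m)$ occur in this order. We can therefore start from $x^{(0)}=0$ and, if the $k$th pair is $(i,j)$, obtain $x^{(k)}\in A^n$ from $x^{(k-1)}$ by raising coordinate $i$ from $a_{j-1}$ to $a_j$.

Put $p_k:=\langle u,x^{(k)}\rangle$ and $r_k:=\|x^{(k)}\|$, so that $p_k\le Mr_k$. Step $k$ adds $u_i(a_j-a_{j-1})$ to the inner product and $a_j^2-a_{j-1}^2>0$ to the squared norm. Hence
\[
\lambda_k(p_k-p_{k-1})
=\lambda_k^2(r_k^2-r_{k-1}^2)
=u_i^2\,\frac{a_j-a_{j-1}}{a_j+a_{j-1}}.
\]
Every pair occurs once and $\sum_iu_i^2=1$, so
\begin{equation}
\label{eq:key}
\sum_k\lambda_k(p_k-p_{k-1})
=\sum_k\lambda_k^2(r_k^2-r_{k-1}^2)=K(a).
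\end{equation}
Summing by parts twice, with $p_0=r_0=0$, we obtain
\begin{align*}
K(a)&=\sum_k(\lambda_k-\lambda_{k+1})p_k\\
&\le M\sum_k(\lambda_k-\lambda_{k+1})r_k\\
&=M\sum_k(r_k-r_{k-1})\lambda_k
\le M\sqrt{K(r)K(a)},
\end{align*}
where the last step uses \eqref{eq:cs} and \eqref{eq:key}. Thus $M\ge\sqrt{K(a)/K(r)}$. Finally, $r_1=a_1$ and $r_N=a_m\sqrt n$, so \eqref{eq:log} gives
\[
4K(r)\le\log n+2\log(a_m/a_1)+4.\qedhere
\]
\end{proof}

Since $H_n/\log n\to1$, the two lemmas give the following.

\begin{corollary}[Limit for a fixed alphabet]
\label{cor:limit}
For $A$ as above,
\[
\lim_{n\to\infty}\sqrt{H_n}\,\alpha_n(A)=2\sqrt{K(a)}.
\]
\end{corollary}

\section{Separation among product codes}
\label{sec:main}
The theorem of Zadeh and Constantinides now reduces to evaluating two spacing sums.

\begin{theorem}[Suboptimality of floating-point {\cite[Theorem~6]{zc}}]
\label{thm:main}
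If $b\ge3$, then
\begin{align*}
\liminf_{n\to\infty}\sqrt{H_n}\cos w_{n,2^b}
&\ge2\sqrt{2^{b-1}-1}\\
&>2\sqrt{\frac{2^{b-1}+1}{3}}\\
&\ge\limsup_{n\to\infty}\sqrt{H_n}\cos F^{\fp}_{n,b}.
\end{align*}
\end{theorem}

\begin{proof}
Let $m=2^{b-1}-1$. Fix $R>1$ and take $a_j=R^{j-1}$ for $1\le j\le m$. The resulting alphabet has $2^b-1$ elements, and adding one more cannot decrease $\alpha_n$. By Lemma~\ref{lem:lower},
\[
\liminf_{n\to\infty}\sqrt{H_n}\cos w_{n,2^b}
\ge2\sqrt{1+(m-1)\frac{R-1}{R+1}}.
\]
Letting $R\to\infty$ proves the first inequality.

Each $\Phi_{e,t}$ with $1+e+t=b$ has $(2^t-1)+2^t(2^e-1)=m$ positive levels. In the notation of Definition~\ref{def:fp}, every positive level $\mu2^s$ except the largest is followed by $(\mu+1)2^s$. This pair contributes $1/(2\mu+1)\le1/3$ to the spacing sum, so the levels of $\Phi_{e,t}$ satisfy
\begin{equation}
\label{eq:fp}
K(a)\le1+\frac{m-1}{3}=\frac{2^{b-1}+1}{3}.
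\end{equation}
Lemma~\ref{lem:upper} now gives the last inequality. The middle one says that $m>1+(m-1)/3$, which holds because $m>1$.
\end{proof}

\begin{remark}[Fixed-point and two's complement]
Symmetric fixed-point is the case $e=1$. Two's complement adds one negative value to it. Replacing that value by $0$ in a codeword does not decrease $\sum_ix_i/\sqrt i$ and does not increase $\|x\|$. The fixed-point upper bound on $\alpha_n$ therefore still applies, and the two formats have the same limit.
\end{remark}

This completes the proof of the main result, which does not depend on the next section or on the appendices.

\section{Exact constants and spherical codes}
\label{sec:further}
The results of~\cite{zc} place the normalized cosine of the best alphabets asymptotically between $2\sqrt{2^{b-1}-1}$ and $2\sqrt{2^{b-1}}$. The smaller value is the correct one, even though the alphabet may be asymmetric, omit zero, and depend on $n$.

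\begin{theorem}[Exact constants]
\label{thm:exact}
If $b\ge3$, then
\begin{align*}
\lim_{n\to\infty}\sqrt{H_n}\cos w_{n,2^b}&=2\sqrt{2^{b-1}-1},\\
\lim_{n\to\infty}\sqrt{H_n}\cos F^{\fp}_{n,b}&=2\sqrt{\frac{2^{b-1}+1}{3}}.
\end{align*}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:exact}.

\begin{remark}[Four-bit formats]
Table~\ref{tab:four} lists the limits for $b=4$. The ratio $\sqrt{7/3}$ between the best alphabets and the best floating-point format, obtained as a lower bound in~\cite{zc}, is exact. These limits do not rank formats at practical block sizes. A cosine is at most $1$, so the value $2\sqrt7$ cannot be reached before $H_n\ge28$.
\end{remark}

\begin{table}[t]
\caption{Limits of $\sqrt{H_n}$ times the worst-case cosine at four bits.}
\label{tab:four}
\centering
\begin{tabular}{llcc}
\hline
Format & Positive levels & $K$ & Limit\\
\hline
INT/E1M2 & $1,2,3,4,5,6,7$ & $1.955$ & $2.797$\\
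E2M1 & $1,2,3,4,6,8,12$ & $2.219$ & $2.979$\\
E3M0 & $1,2,4,8,16,32,64$ & $3$ & $3.464$\\
Best alphabets & depend on $n$ & -- & $5.292$\\
\hline
\end{tabular}
\end{table}

The same two lemmas also recover the other asymptotic separation in~\cite{zc}. Let $\rho_{\sph}(n,N)$ be the infimum of the angular covering radii of $N$-point subsets of $\Sph^{n-1}$.

\begin{theorem}[Separation from spherical codes {\cite[Theorem~4]{zc}}]
\label{thm:sph}
For each $q\ge2$ and all sufficiently large $n$,
\[
\rho_{\sph}(n,q^n)<w_{n,q}.
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{app:sph}. The original argument invokes Wyner's theorem~\cite{wyner}, and so also shows that $\rho_{\sph}(n,q^n)$ stays bounded away from $\pi/2$. Ours does not give this additional fact.

\section{Conclusion}
The high-dimensional coverage of a sign-symmetric alphabet containing zero is determined by its spacing sum. Cauchy--Schwarz on the levels bounds the worst-case cosine from above, and the same inequality on a greedy chain of codewords bounds it from below. After the first positive level, each further level adds at most $1/3$ to the spacing sum of a floating-point format, whereas a freely chosen level can add almost $1$. This difference accounts for the whole asymptotic gap between floating-point and the best alphabets.

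\appendices

\section{Exact constants}
\label{app:exact}
We extend Lemma~\ref{lem:upper} to arbitrary alphabets by letting an element of least magnitude play the role of zero.

\begin{lemma}[Uniform upper bound]
\label{lem:uniform}
Let $q\ge2$ and $m=\lfloor(q-1)/2\rfloor$. For $1\le k\le n$,
\[
\sqrt{H_k}\cos w_{n,q}\le2\sqrt m+2\sqrt{k/n}.
\]
\end{lemma}

\begin{proof}
Let $|A|=q$, and let $z\in A$ have least absolute value. The other $q-1$ elements are nonzero. Since $\alpha_n(-A)=\alpha_n(A)$, we may assume that at most $m$ of them are positive.

Given $x\in A^n\setminus\{0\}$, define $y\in\R^k$ by $y_i=x_i$ if $x_i>0$ and $x_i\ne z$, and $y_i=0$ otherwise. Then
\[
x_i\le y_i+|z|,\quad \|y\|\le\|x\|,\quad |z|\sqrt n\le\|x\|.
\]
The vector $y$ takes at most $m$ positive values, and each term of a spacing sum is at most $1$. Lemma~\ref{lem:upper} in dimension $k$ (which is not needed if $y=0$) gives
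\begin{align*}
\sum_{i=1}^k\frac{x_i}{\sqrt i}
&\le2\sqrt m\,\|y\|+2|z|\sqrt k\\
&\le\bigl(2\sqrt m+2\sqrt{k/n}\bigr)\|x\|.
\end{align*}
Test against the unit vector with $u_i=1/\sqrt{iH_k}$ for $i\le k$ and $u_i=0$ for $i>k$, and take the supremum over $A$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
Apply Lemma~\ref{lem:uniform} with $q=2^b$ and $k=\lceil n/\log n\rceil$, for $n\ge3$. Since $k/n\to0$ and $H_k/H_n\to1$,
\[
\limsup_{n\to\infty}\sqrt{H_n}\cos w_{n,2^b}\le2\sqrt{2^{b-1}-1}.
\]
For $\Phi_{b-1,0}$, every positive level has $\mu=1$, so \eqref{eq:fp} is an equality. By Corollary~\ref{cor:limit},
\[
\liminf_{n\to\infty}\sqrt{H_n}\cos F^{\fp}_{n,b}\ge2\sqrt{\frac{2^{b-1}+1}{3}}.
\]
Theorem~\ref{thm:main} supplies the two opposite bounds.
\end{proof}

\section{Separation from spherical codes}
\label{app:sph}
A sufficiently good spherical code is obtained by spending the whole bit budget on one block of coordinates.

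\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sph}}]
By Lemma~\ref{lem:uniform} with $k=n$, the sequence $\sqrt{H_n}\cos w_{n,q}$ is bounded above. It suffices to show that $\sqrt{H_n}\cos\rho_{\sph}(n,q^n)\to\infty$.

Fix $b\ge3$ and let $B=\Phi_{b-1,0}$, whose spacing sum is $(2^{b-1}+1)/3$. Cover $\{1,\dots,n\}$ by $b+1$ sets of size $k=\lceil n/(b+1)\rceil$. Let $C$ consist of the normalized nonzero vectors of $B^n$ supported in one of these sets. For large $n$,
\[
|C|\le(b+1)2^{bk}\le2^n\le q^n.
\]
Every unit vector has norm at least $1/\sqrt{b+1}$ on one of the sets, so its inner product with some point of $C$ is at least $\alpha_k(B)/\sqrt{b+1}$. This remains true when $C$ is enlarged to exactly $q^n$ points. Since $H_k/H_n\to1$, Corollary~\ref{cor:limit} gives
\[
\liminf_{n\to\infty}\sqrt{H_n}\cos\rho_{\sph}(n,q^n)
\ge2\sqrt{\frac{2^{b-1}+1}{3(b+1)}}.
\]
The right-hand side is unbounded in $b$, as required.
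\end{proof}

\end{document}
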